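# Two-dimensional cuts using non-negativity can have exponentially many facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fukasawa and Günlük (2011) strengthen multi-row cuts by deriving them from convex sets that have no non-negative integer point in their interior (NLPF sets). They prove that a maximal set of this kind in the plane has at most four facets. For maximal lattice-free sets, the bound of four holds in every dimension as long as the set depends on only two linear forms.

We show that for NLPF sets this fails almost as badly as it can. For $m\ge4$, every rational polygon with at most $3\cdot2^{m-4}$ sides is the cross-section of a maximal NLPF cylinder in $\mathbb R^m$, and no polygon with more than $2^m-m+1$ sides is. On suitable instances with $m$ rows, one cut of this type closes the integrality gap. On the same instances, the non-negativity constraints, all lattice-free cuts and all NLPF cuts with fewer than $3\cdot2^{m-4}/(m-1)$ facets together close an arbitrarily small part of it. Our main tool also shows that any $N\ge2$ points of $\mathbb Z^d$ are the projection of the integer points of a polytope with fewer than $d+\log_2N+4$ facets. The data in these results are rational, but we do not bound their size.

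**Keywords:** Mixed integer programming, valid inequalities, lattice-free polyhedra, Helly numbers.

## 1 Introduction

Multi-row cuts for a mixed-integer program are usually derived from $m$ rows of a simplex tableau, relaxed to

$$X=\Big\{(x,s)\in\mathbb Z^m\times\mathbb R^n_+\ :\ x=f+\sum_{j=1}^n r_js_j\Big\}.$$

Andersen et al. [1] and Borozan and Cornuéjols [7] relate the valid inequalities for $X$ to maximal lattice-free convex sets. Fukasawa and Günlük [10] keep the signs of the basic variables and work with

$$X^+=\{(x,s)\in X\ :\ x\ge0\}.$$

They call a convex set *non-negative lattice-point free* (NLPF) if its interior contains no point of $\mathbb Z^m_+$. An NLPF polyhedron with irredundant description $B=\{x: a_i^T(x-f)\le1,\ i=1,\dots,N\}$ gives the cut

$$\sum_{j=1}^n\psi_B(r_j)s_j\ge1,\qquad\text{where }\ \psi_B(r)=\max_i a_i^Tr. \tag{1}$$

If $B$ is maximal, then $\psi_B$ is a *minimal valid function*: no other function below it gives a valid cut for all choices of the $r_j$ [10, Lemma 2.8]. Dey and Wolsey [9] and Basu et al. [6] developed this theory for the integer points of any rational polyhedron. A full-dimensional maximal NLPF set is a polyhedron with at most $2^m$ facets [3, 6, 16]. For $m=2$ this is Theorem 3.2 of [10].

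Define the *rank* of $B$ to be the dimension $d$ of the span of the $a_i$. Then $B=\{x:U(x-f)\in P\}$ for a $d\times m$ matrix $U$ of rank $d$ and a pointed polyhedron $P\subset\mathbb R^d$, which we call a *cross-section* of $B$. By a theorem of Lovász [14] (see [5]), a maximal lattice-free polyhedron of rank $d$ has at most $2^d$ facets, whatever the value of $m$. Rank one gives split cuts. Rank two gives the two-dimensional lattice-free cuts studied by Dash, Dey and Günlük [8], for which triangles and quadrilaterals suffice.

In this paper we ask whether the four-facet theorem of [10] extends to rank two in the same way. The following example shows that it does not.

**Example 1.1** *Let $f=(1,1,\tfrac12)$, $y_1=x_1-1$ and $y_2=3x_2+4x_3-5$, and consider*

$$B=\{x\in\mathbb R^3:\ |y_2|\le2,\ \ |3y_1-y_2|\le2,\ \ |3y_1-2y_2|\le2\}.$$

*An integer point in the interior of $B$ has $y=0$. As $3x_2+4x_3=5$ has no solution in non-negative integers, $B$ is NLPF. Each of its six facets has one of the points*

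$$(1,2,0),\ (1,0,1),\ (2,2,0),\ (0,0,1),\ (2,1,1),\ (0,1,0)$$

*in its relative interior. Hence $B$ is a maximal NLPF set whose cross-section is a hexagon.*

The extra facets are possible because the semigroup $U\mathbb Z^m_+$ has holes. Our main result is that these holes can be prescribed with very few variables. For $d\ge2$ and $m\ge d+2$, every full-dimensional pointed rational polyhedron in $\mathbb R^d$ with at most $3\cdot2^{m-d-2}$ facets is a cross-section of a maximal NLPF set in $\mathbb R^m$ (Theorem 3.3). Thus restricting to rank two, which lowers the bound $2^m$ to $4$ for lattice-free sets, lowers it by a factor of at most $16/3$ for NLPF sets. We also show that the resulting cuts cannot be approximated by cuts with few facets (Theorem 4.1). In these results the point $f$ and the matrix $U$ are part of the construction, and their entries may be very large.

To our knowledge, no exponential lower bound for rank two was known. The closest earlier results are the following.

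- Averkov, Basu and Paat [4] show that lattice-free cuts need more than $2^{m-1}$ facets to approximate $conv(X)$ within a constant factor, and they propose the non-negative case for separate study. In their setting a cut of rank two never needs more than four facets. In ours the hard cut has rank two.
- Garber [11] bounds the Helly number of a planar cut-and-project set with a convex $k$-dimensional window by $2^{k+2}$. We show that this is tight up to a constant factor (Corollary 2.9).
- A choice among $N$ points can be modeled with $\lceil\log_2N\rceil$ binary variables, as in Vielma and Nemhauser [19], but that model also has a non-negative continuous variable for each point. Corollary 2.8 brings the total number of inequalities down to $d+\log_2N+O(1)$.

Section 2 contains the basic construction, which selects an arbitrary finite set with few inequalities. Section 3 turns these inequalities into non-negativity constraints and gives the bounds on the number of facets. Section 4 compares the strength of the cuts.

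## 2 Selecting a finite set with few inequalities

Fix a finite set $D\subset\mathbb Z^d$. For $y\in\mathbb R^d$ write $\hat y=(y,1)\in\mathbb R^{d+1}$. A *$k$-frame* is a pair $(A,C)$, where $A\in\mathbb R^{k\times k}$ is non-singular and $C\in\mathbb R^{k\times(d+1)}$. It assigns to each $y\in\mathbb Z^d$ the *grid*

$$\Gamma(y)=A\mathbb Z^k+C\hat y .$$

Let $W\subset\mathbb R^k$ be a full-dimensional polytope and let $Y\subseteq D$. We say that the frame *selects $Y$ through $W$* if

(i) for $y\in Y$, the set $\Gamma(y)\cap W$ is a single point, and this point lies in $int(W)$;

(ii) for $y\in D\setminus Y$, the set $\Gamma(y)\cap W$ is empty.

We use two shapes for $W$, a simplex and a prism. Writing points of $\mathbb R^k$ as $(u,t)\in\mathbb R^{k-1}\times\mathbb R$, they are

$$\Sigma_k=\{(u,t):u\ge0,\ t\ge0,\ \mathbf 1^Tu+t\le1\},\qquad \Pi_k=\{(u,t):u\ge0,\ \mathbf 1^Tu\le1,\ 0\le t\le1\}.$$

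**Theorem 2.1** *Let $k\ge2$ and let $Y\subseteq D$ satisfy $|Y|\le3\cdot2^{k-2}$. Then some rational frame selects $Y$ through $\Sigma_k$, and some rational frame selects $Y$ through $\Pi_k$.*

We will prove this by induction on $k$. Only the simplex is needed afterwards, but the induction requires both shapes. We start with a perturbation lemma.

**Lemma 2.2** *Suppose that $Mv\le0$ holds only for $v=0$. If $(M',b')$ is sufficiently close to $(M,b)$, then every integer solution of $M'v\le b'$ satisfies $Mv\le b$. Moreover, an inequality that is strict at an integer solution of $Mv\le b$ remains strict at that point.*

**Proof.** There is an $\eta>0$ with $\max_i(Mv)_i\ge2\eta\|v\|$ for all $v$. For $M'$ near $M$ we then have $\max_i(M'v)_i\ge\eta\|v\|$, so the solutions of all nearby systems lie in one ball. This ball has finitely many integer points, and strict satisfaction or violation of an inequality at these points is preserved by small perturbations. ∎

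**Remark 2.3** Apply Lemma 2.2, for each $y\in D$, to the system $Az+C\hat y\in W$ in the variables $z$. It follows that selection is preserved by small changes of $A$, $C$ and the facet inequalities of $W$. In particular, the frame can always be taken rational. Also, an invertible affine map of $\mathbb R^k$ takes the grids of a frame to the grids of another frame. Therefore, whether $Y$ can be selected through $W$ depends only on the affine type of $W$.

### 2.1 Three points

**Lemma 2.4** *Any three points $y_0,y_1,y_2$ of $D$ can be selected through $\Sigma_2$ and through $\Pi_2$.*

**Proof.** By Remark 2.3, it suffices to consider the triangle and the parallelogram

$$\{w:\ w_1\ge-\tfrac14,\ w_2\ge-\tfrac14,\ w_1+w_2\le\tfrac54\},\qquad \{w:\ -\tfrac14\le w_2\le\tfrac54,\ -\tfrac14\le w_1+\tfrac12w_2\le\tfrac54\}.$$

Let $W$ be either one. It lies in $[-2,2]\times(-1,2)$. Its integer points are $0,e_1,e_2$, and all three are interior.

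Let $\ell$ be a linear form on $\mathbb R^d$ whose coefficients are linearly independent over $\mathbb Q$. Put

$$\rho(z,y)=y-y_0-z_1(y_1-y_0)-z_2(y_2-y_0),$$

and define $(A,C)$ by

$$Az+C\hat y=\big(z_1+K\ell(\rho(z,y)),\ z_2\big).$$

For large $K$ we have $\det A=1-K\ell(y_1-y_0)\neq0$.

For each of the finitely many pairs $(y,z_2)\in D\times\{0,1\}$, the value $\ell(\rho)$ is a non-constant affine function of $z_1$. Hence there is an $\eta>0$ such that $|\ell(\rho)|\ge\eta(1+|z_1|)$ for all these pairs and all integers $z_1$ with $\rho\ne0$. Take $K>2/\eta$. Then $\rho\neq0$ implies $|z_1+K\ell(\rho)|>2$.

So for $y\in D$ and $z\in\mathbb Z^2$, the point $Az+C\hat y$ lies in $W$ exactly when $\rho=0$ and $z\in W$. The solutions $(z,y)$ are $(0,y_0)$, $(e_1,y_1)$ and $(e_2,y_2)$. ∎

### 2.2 One lattice at two scales

We next show that a single frame can resemble two prescribed frames when viewed at two different scales. This is an explicit form of a familiar phenomenon, the mixing of diagonal flows on spaces of lattices [12]. The proof given here needs only the Smith normal form [18].

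**Lemma 2.5** *For every singular square integer matrix $M$ there is an integer matrix $F$ such that $\det(F+\lambda M)=1$ for all $\lambda$.*

**Proof.** The last diagonal entry of the Smith normal form of $M$ is zero. Shifting its columns cyclically, we can write $M=T_1M_0T_2$ with $T_1,T_2$ unimodular and $M_0$ strictly upper triangular. Take $F=T_1\,\mathrm{diag}(\pm1,1,\dots,1)\,T_2$, with the sign chosen so that $\det F=1$. ∎

**Lemma 2.6** *Let $k\ge2$, and let $O_0,O_1$ be non-empty open sets of $k$-frames on which $\det A>0$. There are a constant $\kappa>0$ and arbitrarily large numbers $\lambda$ with the following property. For*

$$\mu=\kappa\lambda^{1-k},\qquad G=\mathrm{diag}(\lambda,\dots,\lambda,\mu),$$

*there are frames $(A,C)\in O_0$ and $(A',C')\in O_1$ whose grids satisfy $\Gamma(y)=G\,\Gamma'(y)$ for all $y\in\mathbb Z^d$.*

**Proof.** Choose $(A_i,C_i)\in O_i$ for $i=0,1$, in such a way that two entries in the last row of $A_0$ have an irrational ratio. Choose $\delta>0$ so that changing the entries by at most $3\delta$ keeps these frames in $O_0$ and $O_1$. There is a $z^*\in\mathbb Z^k$ with

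$$0<(A_0z^*)_k<\delta. \tag{2}$$

Now replace $A_0,A_1$ by rational matrices so close to them that (2) still holds and changes of at most $2\delta$ are still allowed.

We first construct $A$ and $A'$. Let $J=\mathrm{diag}(1,\dots,1,0)$ and $M=A_0^{-1}JA_1$, and let $q$ be a positive integer with $qM$ integral. Lemma 2.5, applied to $qM$, gives an $F$ such that $T=F+\lambda M$ is integral with determinant one whenever $\lambda$ is a multiple of $q$. We have

$$A_0TA_1^{-1}=\lambda J+A_0FA_1^{-1}=\begin{pmatrix}Z&p\\ \tilde p^{\,T}&p_0\end{pmatrix},$$

where $Z-\lambda I$, $p$, $\tilde p$ and $p_0$ do not depend on $\lambda$. This matrix has determinant $\kappa:=\det A_0/\det A_1>0$. For large $\lambda$, block elimination gives

$$A_0TA_1^{-1}=\begin{pmatrix}I&0\\ \tilde p^{\,T}Z^{-1}&1\end{pmatrix}\begin{pmatrix}Z&0\\0&\kappa/\det Z\end{pmatrix}\begin{pmatrix}I&Z^{-1}p\\0&1\end{pmatrix}.$$

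The middle factor equals $G\,\mathrm{diag}(Z/\lambda,\ \lambda^{k-1}/\det Z)$. Hence $A_0TA_1^{-1}=LGR$, where $L$ is the first factor and both $L$ and $R$ tend to the identity as $\lambda\to\infty$. Put $A=L^{-1}A_0$ and $A'=RA_1$. Then $A\to A_0$, $A'\to A_1$ and $AT=GA'$. In particular,

$$A\mathbb Z^k=GA'\mathbb Z^k. \tag{3}$$

We next construct $C$ and $C'$. There is a constant $\omega$ such that every vector is congruent modulo $A_0\mathbb Z^k$ to some $(u,t)$ with $\|u\|_\infty\le\omega$ and $|t|\le\delta$. To see this, reduce the vector to a fundamental parallelepiped and subtract a bounded integer multiple of $A_0z^*$, using (2).

Apply this to a vector $Lv$ and multiply by $L^{-1}$. As $L^{-1}(u,t)=(u,\,t-\tilde p^{\,T}Z^{-1}u)$, we find for large $\lambda$ that every $v$ is congruent modulo $A\mathbb Z^k$ to some $(u,t)$ with $\|u\|_\infty\le\omega$ and $|t|\le2\delta$. Doing this column by column, we obtain

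$$GC_1-C_0=AE+V_1+V_2 .$$

Here $E$ is integral. The matrix $V_1$ vanishes in the last row and has entries of absolute value at most $\omega$. The matrix $V_2$ vanishes outside the last row and has entries of absolute value at most $2\delta$.

Put $C=C_0+V_2$ and $C'=C_1-V_1/\lambda$. Then $GC'=C+AE$, which together with (3) gives $\Gamma(y)=G\,\Gamma'(y)$. For large $\lambda$ the two frames lie in $O_0$ and $O_1$. ∎

### 2.3 Doubling the number of points

We now add one integer coordinate $h$ and select one set in each of the layers $h=0$ and $h=1$. No inequalities may be spent on the bounds $0\le h\le1$. Kaibel and Weltge [13] save inequalities in a related way when they describe $\{0,1\}^d$ by a simplex. The polytope in Case 1 below is a variant of the join used by Aprile et al. [2, Lemma 8].

**Lemma 2.7** *Let $k\ge2$, and let $Y_0,Y_1\subseteq D$ be disjoint. If each of them can be selected through both $\Sigma_k$ and $\Pi_k$, then $Y_0\cup Y_1$ can be selected through both $\Sigma_{k+1}$ and $\Pi_{k+1}$.*

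**Proof.** For $\epsilon\ge0$ let

$$\Pi^\epsilon=\{(u,t):u\ge0,\ \mathbf 1^Tu+\epsilon t\le1,\ 0\le t\le1\}.$$

Given $\lambda\ge3$ and $0<\mu\le\frac13$, put $G=\mathrm{diag}(\lambda,\dots,\lambda,\mu)$. For each of the two shapes we define a polytope $W$ in the variables $(u,t,h)$ on which $-1<h<2$.

<u>*Case 1:*</u> *the simplex.* Let $W$ be given by

$$u\ge0,\qquad \mathbf 1^Tu\le1+(\lambda-1)h,\qquad 0\le t\le1-(1-\mu)h .$$

These inequalities imply $-1/(\lambda-1)\le h\le1/(1-\mu)$. The slice of $W$ at $h=0$ is $\Pi_k$, and the slice at $h=1$ is $G\,\Pi^0$. As $W$ is bounded, has dimension $k+1$ and is defined by $k+2$ inequalities, it is a simplex.

<u>*Case 2:*</u> *the prism.* Put $t'=t+(\lambda-1)(1-h)$ and $t''=t+(1-\mu)h$, and let $W$ be given by

$$u\ge0,\qquad t'\ge0,\qquad \mathbf 1^Tu+t'\le\lambda,\qquad 0\le t''\le1 .$$

We have $(\lambda-\mu)h=t''-t'+\lambda-1$. Hence the affine map $(u,t,h)\mapsto(u/\lambda,\,t'/\lambda,\,t'')$ is invertible, and it takes $W$ to $\Pi_{k+1}$. The same identity gives $-1\le(\lambda-\mu)h\le\lambda$ on $W$. The slice at $h=0$ is $\Sigma_k$. The slice at $h=1$ is

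$$\{(u,t):u\ge0,\ \mathbf 1^Tu+t\le\lambda,\ 0\le t\le\mu\}=G\,\Pi^{\mu/\lambda}.$$

In both cases the slice $W_0$ at $h=0$ does not depend on $\lambda$ or $\mu$. Also, points in the relative interior of either slice satisfy all inequalities of $W$ strictly.

By Remark 2.3, there is a non-empty open set $O_0$ of frames that select $Y_0$ through $W_0$. There are also a non-empty open set $O_1$ and an $\epsilon_0>0$ such that all frames in $O_1$ select $Y_1$ through $\Pi^\epsilon$ for all $\epsilon\in[0,\epsilon_0]$. Negating a column of $A$ does not change the grids, so we may assume $\det A>0$ on both sets.

Apply Lemma 2.6 with $\lambda\ge3$ so large that $\mu\le\frac13$ and $\mu/\lambda\le\epsilon_0$. The $(k+1)$-frame

$$\left(\begin{pmatrix}A&0\\0&1\end{pmatrix},\ \begin{pmatrix}C\\0\end{pmatrix}\right)$$

has the grids $\Gamma(y)\times\mathbb Z$, which can meet $W$ only at $h=0$ and $h=1$. Let $y\in D$. The layer $h=0$ contributes one point if $y\in Y_0$ and none otherwise. Since $\Gamma(y)=G\,\Gamma'(y)$, the layer $h=1$ contributes one point if $y\in Y_1$ and none otherwise. These points are interior to $W$, so the frame selects $Y_0\cup Y_1$. ∎

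**Proof of Theorem 2.1.** After adding new points to both $Y$ and $D$, we may assume $|Y|=3\cdot2^{k-2}$. The case $k=2$ is Lemma 2.4. For $k>2$, split $Y$ into halves and use the induction hypothesis and Lemma 2.7. Rationality follows from Remark 2.3. ∎

### 2.4 Two consequences

Before returning to cuts, we record two direct applications. The lower bound in the first one is the usual midpoint argument; see [15].

**Corollary 2.8** *Let $Y\subset\mathbb Z^d$ have $N\ge2$ points and let $k=\lceil\log_2(4N/3)\rceil$. There is a rational polytope in $\mathbb R^{k+d}$ with $d+k+2$ facets whose integer points project bijectively onto $Y$ under deletion of the first $k$ coordinates.*

*Conversely, for every $N>d$ there is an $N$-point set $Y\subset\mathbb Z^d$ such that any polytope whose integer points project onto $Y$ has at least $d+\log_2(N-d+1)$ facets.*

**Proof.** Let $Q$ be a full-dimensional rational simplex containing $Y$, and apply Theorem 2.1 with $D=Q\cap\mathbb Z^d$. The required polytope is $\{(z,y):Az+C\hat y\in\Sigma_k,\ y\in Q\}$.

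For the converse, let $Y$ consist of $e_2,\dots,e_d$ and the points $2^ie_1$ for $i=1,\dots,N-d+1$. Choose integer preimages of the points $2^ie_1$ in the polytope, and let $p$ be the dimension of their affine hull. No two of them have an integral midpoint, as it would project outside $Y$. Hence $N-d+1\le2^p$. The preimages of $e_2,\dots,e_d$ raise the dimension to $p+d-1$, so the polytope has at least $p+d$ facets. ∎

For $N\ge2d$, the two bounds differ by less than five.

For the second application, let $\Lambda\subset\mathbb R^2\times\mathbb R^k$ be a lattice whose projection to $\mathbb R^2$ is injective and whose projection to $\mathbb R^k$ is dense. The *cut-and-project set* with window $W$ is $V=\{y:(y,w)\in\Lambda,\ w\in W\}$. Its Helly number is the largest number of vertices of a convex polygon that has its vertices in $V$ and contains no other point of $V$. For a convex body $W$, this number is at most $2^{k+2}$ [11, Lemma 2.2 and Theorem 3.5].

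**Corollary 2.9** *For every $k\ge2$, there is a planar cut-and-project set whose window is a $k$-dimensional simplex and whose Helly number is at least $3\cdot2^{k-2}$.*

**Proof.** Let $Y$ be the vertex set of an integral convex polygon with $3\cdot2^{k-2}$ vertices. Let $Q$ be a square that contains $Y$ and has no integer point on its boundary. Apply Theorem 2.1 with $D=Q\cap\mathbb Z^2$, and let $w_0$ be the last column of $C$. Put

$$\Lambda=\{(y,\ Az+C\hat y-w_0):z\in\mathbb Z^k,\ y\in\mathbb Z^2\},\qquad W=\Sigma_k-w_0 .$$

The points of $\Lambda$ in $Q\times W$ are interior and project bijectively onto $Y$. A small generic perturbation of a basis of $\Lambda$ gives the injectivity and density conditions. By Lemma 2.2, the set $V\cap Q$ is then a small perturbation of $Y$, and so it is still the vertex set of a convex polygon. ∎

## 3 Cross-sections of maximal NLPF sets

We use the following known facts.

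**(F1)** An NLPF polyhedron that has a positive interior point, and a point of $\mathbb Z^m_+$ in the relative interior of each facet, is maximal [6, Theorem 2].

**(F2)** For a full-dimensional maximal NLPF polyhedron $B$, there is a maximal lattice-free set $K$ such that each facet of $B$ meets $K$ in a facet of $K$ [6, Corollary 5].

**(F3)** A full-dimensional maximal lattice-free set in $\mathbb R^m$ is a polyhedron with at most $2^m$ facets, and with at most $2^{m-1}$ facets if it is unbounded [14, 5].

### 3.1 From a simplex to the non-negative orthant

We first show that the inequalities of $\Sigma_k$ can be turned into non-negativity constraints without adding variables.

**Theorem 3.1** *Let $d\ge2$ and $m\ge d+2$. Let $P\subset\mathbb R^d$ be a pointed polyhedron, and let $Y\subseteq P\cap\mathbb Z^d$ have at most $3\cdot2^{m-d-2}$ points. There are $U\in\mathbb Z^{d\times m}$ of rank $d$ and $b\in\mathbb Z^d$ such that $x\mapsto Ux-b$ maps*

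$$\{x\in\mathbb Z^m_+:\ Ux-b\in P\}$$

*bijectively onto $Y$. All points of this set are strictly positive.*

**Proof.** Let $k=m-d$. As $P$ is pointed, there is a $\pi\in\mathbb Z^d$ with $\pi^Tr>0$ for every non-zero recession direction $r$ of $P$. Choose an integer $\pi_0$ with $\pi^Ty<\pi_0$ for all $y\in Y$. If $P$ is bounded, take $\pi=0$ and $\pi_0=1$.

The set $D=\{y\in P\cap\mathbb Z^d:\pi^Ty\le\pi_0\}$ is finite. Let $(A,C)$ be a rational frame that selects $Y$ through $\Sigma_k$. For $v=(z,y)\in\mathbb R^m$ put $w=Az+C\hat y$ and

$$\Theta(v)=\big(w,\ \ 1-\mathbf 1^Tw,\ \ \pi_0-\pi^Ty,\ \ 1,\dots,1\big)\in\mathbb R^m,$$

where the last $d-2$ entries are constant. Consider the system

$$\Theta(v)\ge0,\qquad y\in P. \tag{4}$$

Its homogeneous version forces $y=0$ and then $z=0$. Its integer solutions correspond bijectively to the points of $Y$, and they satisfy $\Theta(v)>0$.

Choose a positive integer $q$ such that $q\Theta$ has integer coefficients. The linear part of $q\Theta$ is singular, since its first $k+1$ rows sum to zero. By Lemma 2.5 there is an integer matrix $F$ such that, for every positive integer $\lambda$, the affine map

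$$x=\Phi_\lambda(v)=Fv+\lambda q\,\Theta(v)$$

is a bijection of $\mathbb Z^m$.

The constraints $x\ge0$ read $\Theta(v)+Fv/(\lambda q)\ge0$. By Lemma 2.2, for large $\lambda$ the system $x\ge0$, $y\in P$ has the same integer solutions as (4), and they satisfy $x>0$. The $y$-part of $\Phi_\lambda^{-1}(x)$ is the required map $Ux-b$. ∎

The next observation, which follows from $\Phi_\lambda/(\lambda q)\to\Theta$, is needed in Section 4.

**Remark 3.2** If $P$ is bounded, then every fixed $v\in\mathbb R^m$ with $w\in int(\Sigma_k)$ satisfies $\Phi_\lambda(v)>0$ for all large $\lambda$.

### 3.2 Every pointed rational polyhedron is a cross-section

**Theorem 3.3** *Let $d\ge2$ and $m\ge d+2$. Let $P=\{y\in\mathbb R^d:c_i^Ty\le1,\ i=1,\dots,N\}$ be a pointed rational polyhedron with $N\le3\cdot2^{m-d-2}$ facets. There are a rational point $f>0$ and a rational $d\times m$ matrix $U$ of rank $d$ such that*

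$$B=\{x\in\mathbb R^m:\ U(x-f)\in P\}$$

*is a maximal NLPF set. Consequently, $\psi_B(r)=\max_ic_i^TUr$ is a minimal valid function.*

**Proof.** The recession cone of $P$ is pointed and $d\ge2$, so the lines through the origin that meet $P$ in a bounded segment form a non-empty open set. Choose a rational line in this set that misses all faces of dimension at most $d-2$. The endpoints of its segment lie in the relative interiors of two different facets. Choose a rational point in the relative interior of each remaining facet as well.

Multiply these $N$ points by a positive integer $q$ to obtain a set $Y\subset\mathbb Z^d$. Let $U_0$ and $b$ be given by Theorem 3.1 for $qP$ and $Y$. The origin is a rational convex combination of two points of $Y$. Let $f$ be the same combination of their preimages in $\mathbb Z^m_+$. Then $f>0$ and $U_0f=b$.

With $U=U_0/q$ we have $B=\{x:U_0x-b\in qP\}$. The non-negative integer points of $B$ are the $N$ preimages of the points of $Y$, one in the relative interior of each facet. Hence $B$ is NLPF, and it is maximal by (F1). ∎

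The theorem includes polyhedra $P$ with a full-dimensional recession cone. For these, $\psi_B$ takes negative values.

### 3.3 Special case: $d=2$

By Lemma 3.12 of [10], a maximal NLPF set in the plane with four facets is lattice-free. Comparing with a lattice-free set also bounds the number of facets of a cylinder.

**Lemma 3.4** *A full-dimensional maximal NLPF set $B\subset\mathbb R^m$ of rank $d<m$ has at most $2^m-(m-d+1)$ facets.*

**Proof.** Let $K$ be as in (F2). If $K$ is unbounded, then $B$ has at most $2^{m-1}\le2^m-m$ facets by (F3).

If $K$ is bounded, its facet inequalities must bound every direction of the lineality space of $B$, which has dimension $m-d\ge1$. This takes at least $m-d+1$ inequalities. None of them comes from a facet of $B$, as the normals of those facets are orthogonal to the lineality space. The claim again follows from (F3). ∎

Let $\nu(m)$ be the largest number of facets of a full-dimensional maximal NLPF set of rank two in $\mathbb R^m$. Theorem 3.3 and Lemma 3.4 give the following.

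**Corollary 3.5** *For all $m\ge4$,*

$$\tfrac3{16}\,2^m\ \le\ \nu(m)\ \le\ 2^m-m+1 .$$

Moreover, for each rational polygon, Theorem 3.3 needs at most three more variables than the smallest possible number.

**Example 1.1 (continued)** *Lemma 3.4 gives $\nu(3)\le6$. The hexagon attains this bound, so $\nu(3)=6$.*

## 4 The strength of two-dimensional cuts

A polygon with many sides is often well approximated by one with few sides. One might therefore expect the additional facets to make little difference to the bound that the cuts give. In this section we show that they can make an arbitrarily large difference. The competing cuts may have any rank and may have negative coefficients.

**Theorem 4.1** *Let $m\ge4$, $N=3\cdot2^{m-4}$ and $\epsilon>0$. There are rational data $f>0$ and $r_1,\dots,r_n\in\mathbb Q^m$, and a maximal NLPF set $B$ of rank two with $f\in int(B)$, such that the coefficients $\alpha_j=\psi_B(r_j)$ are non-negative and the following hold.*

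*(i) $\min\{\alpha^Ts:(x,s)\in X^+\}=1$.*

*(ii) Some point $(\bar x,\bar s)\in conv(X)$ with $\bar x>0$ and $\alpha^T\bar s\le\epsilon$ satisfies the cut (1) of every NLPF polyhedron that has $f$ in its interior and has fewer than $N/(m-1)$ facets.*

We need a polygon with marked points on its sides such that the segment between any two of them comes close to the origin, as measured by the gauge of the polygon. The marked points play the role of a hiding set in the sense of Kaibel and Weltge [13].

**Lemma 4.2** *Let $N\ge3$ and $T\ge3$ be integers. There is a bounded rational polygon $P=\{y:c_i^Ty\le1,\ i=1,\dots,N\}$, with an integer point $y_i$ in the relative interior of its $i$th side, such that the function $\gamma(y)=\max_lc_l^Ty$ and the points*

$$y_{ij}=(1-\tfrac1T)\,y_i+\tfrac1T\,y_j\qquad(i<j)$$

*satisfy $\gamma(y_{ij})\le3/T$.*

**Proof.** For $i<N$ let $y_i=(T^i,T^{2i})$ and $c_i=(2T^{-i},-T^{-2i})$, so that $c_i^Ty_j=T^{j-i}(2-T^{j-i})$ for $i,j<N$. Let $y_N=(-H,0)$ for a large integer $H$, and let $c_N$ be the negative multiple of $c_1+c_2$ with $c_N^Ty_N=1$. As $H\to\infty$, we have $c_N\to0$ and $c_i^Ty_N\to-\infty$ for $i<N$. So for large $H$ and all $i,j\le N$,

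$$c_i^Ty_i=1,\qquad c_i^Ty_j\le2/T\ \text{ if } j<i,\qquad c_i^Ty_j\le-T\ \text{ if } j>i .$$

Thus $y_i$ is in the relative interior of the $i$th side. The polygon is bounded because $c_1,c_2,c_N$ positively span the plane. Finally, $c_i^Ty_{ij}<0$, and $c_l^Ty_{ij}\le2/T+1/T$ for $l\ne i$. ∎

**Proof of Theorem 4.1.** Take $P$ and $Y=\{y_1,\dots,y_N\}$ from Lemma 4.2, with $T\ge6N^2/\epsilon$. We follow the proof of Theorem 3.1 with $d=2$ and $k=m-2$.

<u>*Step 1:*</u> *the frame.* Let $w_i$ be the point of $\Gamma(y_i)$ in $\Sigma_k$, and put

$$\Omega=\{(w,y):\ y\in\mathbb Z^2,\ w\in\Gamma(y)\cap int(\Sigma_k)\}.$$

We choose the rational frame so that, in addition,

$$w_1,\dots,w_N\in int\big(conv\{w:(w,y)\in\Omega\}\big). \tag{5}$$

To do this, first perturb the frame so that $1$ and the entries of the first column of $A^{-1}C$ are linearly independent over $\mathbb Q$. By Kronecker's theorem the union of the grids is then dense, so finitely many points of $\Omega$ certify (5). This certificate survives a further small perturbation to a rational frame.

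Next choose a rational centerpoint $\bar w$ of $w_1,\dots,w_N$ [17]. That is, $\bar w\in conv\{w_1,\dots,w_N\}$ and, for every $g\in\mathbb R^k$,

$$g^T(w_i-\bar w)\le0\quad\text{for at least }N/(k+1)\text{ indices }i. \tag{6}$$

Indeed, by Helly's theorem the convex hulls of all subfamilies with more than $kN/(k+1)$ members intersect. Their intersection is a rational polytope, and each of its points satisfies (6).

<u>*Step 2:*</u> *the instance.* For each $\lambda$, we use $(w,y)$ as affine coordinates of the point $x=\Phi_\lambda(z,y)$. In these coordinates the following data do not depend on $\lambda$; only the constraints $x\ge0$ do.

Let $f=(\bar w,0)$ and $B=\{(w,y):y\in P\}$, so that $\psi_B(w,y)=\gamma(y)\ge0$. The rays and the entries of $\bar s$ are as follows.

| ray | coefficient $\alpha$ | entry of $\bar s$ |
|---|---|---|
| $(\pm e_l,0)$, $\ l=1,\dots,k$ | $0$ | $K$ |
| $(0,y_{ij})$, $\ i<j$ | at most $3/T$ | $2$ |
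| $(0,\pm e_l)$, $\ l=1,2$ | $\gamma(\pm e_l)$ | $\theta$ |
| $(0,y_1)$ | $1$ | $0$ |

The second group contributes at most $3N^2/T\le\epsilon/2$ to $\alpha^T\bar s$. Fix $\theta>0$ so small that $\alpha^T\bar s\le\epsilon$.

The integer point $(z,y)=(0,0)$ can be reached from $f$ using only the first group of rays, say with multipliers $s^0$. Fix $K\ge3$ so large that $\bar s\ge s^0$, and let $\bar x=f+\sum_jr_j\bar s_j$. As the rays are rational, increasing any multiplier keeps a point of $X$ within $conv(X)$. Hence $(\bar x,\bar s)\in conv(X)$.

Both $f$ and $\bar x$ have $w$-coordinate $\bar w\in int(\Sigma_k)$, so they are positive for large $\lambda$ by Remark 3.2. For large $\lambda$, the set $B$ is maximal NLPF by the proof of Theorem 3.1 and (F1). Therefore $\alpha^Ts\ge1$ on $X^+$. Equality is attained at the point $(w_1,y_1)$, using the last ray and the first group. This proves (i).

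<u>*Step 3:*</u> *a limiting cut.* Suppose that, for infinitely many $\lambda$, the point $\bar s$ violates the cut of an NLPF polyhedron with $p<N/(k+1)$ facets. We may assume that $p$ is constant. Write the function of this cut as a maximum of $p$ linear forms in $(w,y)$. Scale these forms and the right-hand side $1$ together to a vector of unit length, and pass to a convergent subsequence. We obtain

$$\psi(w,y)=\max_{t=1,\dots,p}\ (g_t^Tw+b_t^Ty)\qquad\text{and}\qquad\beta\ge0,$$

where the $g_t$, the $b_t$ and $\beta$ are not all zero. By Remark 3.2, each point of $\Omega$ is a non-negative integer point for large $\lambda$. In the limit we therefore have

$$\psi(w-\bar w,\,y)\ge\beta\quad\text{for all }(w,y)\in\Omega, \tag{7}$$

$$\sum_j\psi(r_j)\,\bar s_j\le\beta. \tag{8}$$

<u>*Step 4:*</u> *the contradiction.* As the frame is rational, there is a positive integer $q$ such that $(w_1,\,y_1+qv)\in\Omega$ for all $v\in\mathbb Z^2$. Applying (7) to large multiples of $v$ gives $\psi(0,v)\ge0$. By homogeneity and continuity, this holds for all $v\in\mathbb R^2$. Put

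$$\sigma=\sum_{l=1}^k\big(\psi(e_l,0)+\psi(-e_l,0)\big),\qquad \tau=\sum_{l=1}^2\big(\psi(0,e_l)+\psi(0,-e_l)\big).$$

Then $\tau\ge0$, and $\sigma\ge\|g_t-g_1\|_1$ for all $t$.

By (6), more than $p$ indices $i$ satisfy $g_1^T(w_i-\bar w)\le0$. For two of them, say $i<j$, the maximum in (7) at $(w_i,y_i)$ and at $(w_j,y_j)$ is attained by the same index $t$. Since $\|w_i-\bar w\|_\infty\le1$,

$$b_t^Ty_i\ \ge\ \beta-g_t^T(w_i-\bar w)\ \ge\ \beta-\sigma .$$

The same holds for $y_j$, and so $\psi(0,y_{ij})\ge\beta-\sigma$. The other rays of the second group contribute non-negative terms to (8). Hence

$$\beta\ \ge\ K\sigma+2(\beta-\sigma)+\theta\tau\ \ge\ 2\beta+\sigma+\theta\tau ,$$

which forces $\beta=\sigma=\tau=0$.

From $\tau=0$ we get $\psi(0,\pm e_l)=0$, so all $b_t$ vanish. From $\sigma=0$ we get $g_t=g_1$ for all $t$. Now (7) says that $g_1^T(w-\bar w)\ge0$ on $\Omega$, and (5) gives $g_1=0$. This contradicts the normalization in Step 3. Therefore (ii) holds for all large $\lambda$. ∎

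Note that $(\bar x,\bar s)$ satisfies every lattice-free cut, with any number of facets, because it lies in $conv(X)$.

## 5 Conclusion

We showed that the four-facet theorem of Fukasawa and Günlük depends on having only two integer variables, and does not extend to cuts defined by two linear forms. With $m$ non-negative integer variables, such cuts can have $\Theta(2^m)$ facets, and every rational polygon occurs once $m$ is large enough. For arbitrary data, even a constant-factor approximation of them requires cuts with $\Omega(2^m/m)$ facets.

Several questions remain. We do not know whether $\nu(m)/2^m$ converges, or whether the factor $m-1$ in Theorem 4.1 can be removed. Our construction gives no useful bound on the encoding length of $U$ and $f$, and it would be interesting to know whether $\Omega(2^m)$ facets are possible with data of polynomial size. Finally, the construction uses large values of the integer variables, so it does not settle the corresponding question for binary variables.
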